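# Nearly Tight Integrality Gaps for Generalized Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The *generalized connectivity* problem asks for a cheapest subgraph of an undirected $n$-vertex graph that joins $S_i$ to $T_i$ for each of $k$ given pairs of vertex sets. Chekuri, Even, Gupta and Segev (SODA '08) bounded the integrality gap of its cut relaxation by $O(\log^3 n\log^2 k)$. The known lower bound, $\Omega(\log^2 k)$, is inherited from group Steiner tree.

We determine the worst-case gap up to factors polylogarithmic in $k$ alone. We construct instances with gap $\Omega(\sqrt{\min\{k,\log n\}})$ and, when $\log^2 n\le k\le n$, with gap $\Omega(\sqrt{\log n}\,\log^{5/2}k)$. The main tool is a gap-amplifying product over the hypercube. These examples are nearly the worst possible: the gap is always $O(\sqrt k\log k)$ and $O(\sqrt{\log n}\,\log^{7/2}k)$. Our rounding also gives the bound $O(\log^2 n\log^2 k)$ that Chekuri et al. asked for, and it extends to the *set connector* problem.

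## 1 Introduction

The cut relaxation is the usual lower bound on the cost of an undirected network. When the objects to be connected are sets of vertices, it is commonly rounded by first embedding the graph into a tree, which introduces a dependence on the size of the graph. In this paper we ask how much of this dependence is inherent. For generalized connectivity, if factors polylogarithmic in the number of demands are allowed, the correct power of $\log n$ turns out to be $1/2$.

**1.1 The problem and its relaxation.** An instance consists of an undirected graph $G=(V,E)$, costs $c:E\to\mathbb R_{\ge0}$, and demands $(S_1,T_1),\dots,(S_k,T_k)$, where $S_i,T_i\subseteq V$ are disjoint. An edge set *connects* $(S_i,T_i)$ if one of its components meets both sets. Let OPT be the least cost of connecting all demands. The cut relaxation is

$$
\mathrm{LP}=\min\Big\{\sum_e c(e)x_e \;:\; x\ge 0,\ \ \sum_{e\in\delta(U)}x_e\ge1 \text{ whenever } S_i\subseteq U\subseteq V\setminus T_i \text{ for some } i\Big\}.
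$$

Equivalently, the capacities $x$ must support a unit $S_i$-$T_i$ flow for each $i$ separately. Adding the constraints $x_e\le1$ does not change the value. For $n,k\ge2$, let $\Gamma(n,k)$ be the supremum of $\mathrm{OPT}/\mathrm{LP}$ over feasible instances with at most $n$ vertices, at most $k$ demands, and $\mathrm{LP}>0$.

The problem is due to Alon et al. [1]. Chekuri, Even, Gupta and Segev [3] gave an $O(\log^2n\log^2k)$ approximation and proved that $\Gamma(n,k)=O(\log^3n\log^2k)$. They asked for a gap bound that matches their approximation ratio. Building on Hajiaghayi and Yun [8], Belgi and Nutov [2] recently obtained the ratio $O(\log^3k)$. Their guarantee is relative to OPT and does not bound $\Gamma$. To our knowledge, the best published lower bound is the $\Omega(\log^2k)$ gap of Halperin et al. [9] for the special case of group Steiner tree.

**New results:** Section 2 proves the following lower bounds.

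**THEOREM 1.1.** *For all $n,k\ge2$, we have $\Gamma(n,k)=\Omega(\sqrt{\min\{k,\log n\}})$. If $\log^2n\le k\le n$, then $\Gamma(n,k)=\Omega(\sqrt{\log n}\,\log^{5/2}k)$.*

In particular, on $2^k$ vertices the relaxation can be off by $\Omega(\sqrt k)$, so the guarantee of [2] cannot hold relative to LP. Sections 3 and 4 show that little more can be lost.

**THEOREM 1.2.** *For all $n,k\ge2$, we have $\Gamma(n,k)=O(\sqrt{\log n}\,\log^{5/2}(\min\{n,k\})\log k)$ and $\Gamma(n,k)=O(\sqrt k\log k)$.*

Thus $\Gamma(n,k)$ equals $\sqrt{\min\{k,\log n\}}$ up to a factor of $O(\log^{7/2}k)$ for all $n$ and $k$. The two theorems are within $O(\log k)$ of each other when $\log^2n\le k\le n$, and also when $n\ge2^k$. The first upper bound is always $O(\log^2n\log^2k)$, which answers the question of [3].

**1.2 Application: set connector.** In this problem of Fukunaga and Nagamochi [6], the input has $m$ *divisions*, each a family of disjoint vertex sets called *parts*. For each division, the chosen edges must connect all of its parts once each part is contracted to a vertex. The cut relaxation has a constraint for every set $U$ that, for some division, splits no part and contains some but not all of the parts. The gap bound stated in [3] is $O(\log^3n\log^2(mn))$.

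**New results:** Divisions with two parts are exactly demands, so Theorem 1.1 applies with $k=m$. Section 5 extends our first upper bound to set connector, and in particular bounds its gap by $O(\log^3n\log(mn))$.

**1.3 Techniques.** Our examples place $R$ copies of an instance on one set of edges, with one coordinate for each copy. Saks, Samorodnitsky and Zosin [11] used one coordinate per commodity for directed multicut. Here the coordinates are coupled through a hypercube. Each hypercube edge advances all copies by about $1/\sqrt R$ of an edge, in unrelated directions. A fractional solution can use this progress for each copy separately, while along an actual walk most of it cancels.

The rounding algorithm replaces tree embeddings [5] by branching random walks that start at random junction vertices. Its hitting estimate is modeled on Lyons' bound for percolation on trees [10], and plays the role of the analysis of Garg, Konjevod and Ravi [7]. Its cost estimate uses a relation between the speed and entropy of a random walk, of the kind proved by Erschler and Karlsson [4]. We prove both estimates in the form needed.

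## 2 Lower Bounds via a Hypercube Product

We first establish two properties of the hypercube and use them to define the product. We then apply the product to a single edge and to a suitable forest. Throughout the paper, implied constants are absolute and $\log$ is to base 2.

**2.1 Preliminaries.** Let $R\ge16$ be a power of 4, let $r=\sqrt R$, and let $Q=\{0,1\}^R$ be the hypercube. Given centers $a_1,\dots,a_R\in Q$, let $X_i$ and $Y_i$ be the Hamming spheres around $a_i$ of radii $R/2$ and $R/2+r$.

**Crossing fractionally.** Start at a uniform vertex of $X_i$ and take $r$ uniformly random steps away from $a_i$. The endpoint is uniform in $Y_i$. The step from radius $j$ to radius $j+1$ is uniform among $(R-j)\binom Rj$ edges. For $R/2\le j<R/2+r$, this number is $\Omega(r2^R)$. Hence each edge is used with probability at most some

$$y=O\big(1/(r2^R)\big).$$

The same holds for the reverse process, which starts uniformly in $Y_i$ and ends uniformly in $X_i$. We call either process a *random crossing*.

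**Crossing integrally.** For a walk $\omega$ in $Q$, an *$i$-crossing* is a time interval at whose two ends the walk is in $X_i$ and $Y_i$, in either order. Let $\mathrm{cr}_i(\omega)$ be the largest number of $i$-crossings with pairwise disjoint interiors.

**LEMMA 2.1.** *The centers can be chosen so that every walk $\omega$ of length $s$ satisfies $\sum_{i=1}^R\mathrm{cr}_i(\omega)=O(s)$.*

*Proof.* Choose the centers independently and uniformly. A displacement $z\in\{0,\pm1\}^R$ changes the distance to $a_i$ by $\sum_l z_l(1-2a_{il})$. For $0\le j\le\log R$, put

$$\tau_j=R2^{-j},\qquad \lambda_j=r2^{-j/4}/13 .$$

If $z$ has at most $\tau_j$ nonzero entries, call $i$ *$j$-heavy* for $z$ when this change is at least $\lambda_j$ in absolute value. By Hoeffding's inequality, this has probability at most $p_j=2\exp(-2^{j/2}/338)$, independently for each $i$.

Let $q=\lceil R2^{-5j/4}\rceil$. If $j$ is at least a large enough constant $j_0$, the probability that a fixed $z$ has at least $q$ heavy indices is at most

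$$\binom Rq p_j^q\le\big(e2^{5j/4}p_j\big)^q\le\exp(-q2^{j/2}/400)\le\exp(-\tau_j2^{j/4}/400).$$

There are at most $(2e2^j)^{\tau_j}$ choices of $z$. After enlarging $j_0$, the union bound over them is at most $e^{-j}$, and these bounds sum to less than 1. For $j<j_0$ there are trivially at most $R$ heavy indices. We may therefore fix centers such that, for every $j$, every such $z$ has $O(R2^{-5j/4})$ indices that are $j$-heavy.

Now fix a walk and, for each $i$, a family of $i$-crossings with disjoint interiors. Each family has at most $s/R$ crossings longer than $R$, giving at most $s$ in total.

Any other crossing is a union of dyadic time intervals, with at most two of each length $\tau_j$. Over the crossing, the distance to $a_i$ changes by $r>2\sum_j\lambda_j$. Hence $i$ is $j$-heavy for the displacement of one of these intervals, where $\tau_j$ is its length. Charge the crossing to this interval and the index $i$. No such pair is charged twice. The walk has at most $s/\tau_j$ dyadic intervals of length $\tau_j$, so the number of charges is at most

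$$\sum_j \frac{s}{\tau_j}\cdot O(R2^{-5j/4})=O(s)\sum_j2^{-j/4}=O(s).\qquad\blacksquare$$

**2.2 The product.** This subsection proves the following amplification theorem.

**THEOREM 2.1.** *Let $I$ be an instance with $k$ demands and integrality gap $g$, on a bipartite graph with $m$ edges of unit cost. For every power of four $R\ge16$, there is an instance with $(2m)^R$ vertices, at most $Rk$ demands, and integrality gap $\Omega(g\sqrt R)$.*

**Construction.** Let $G=(A\cup B,E)$ be the graph of $I$, and fix centers as in Lemma 2.1. The new vertex set is $Q\times E^R$. For each $i\le R$, define a partial map to the vertices of $G$ by

$$
\psi_i(\beta,e_1,\dots,e_R)=\begin{cases}\text{the end of } e_i \text{ in } A,&\beta\in X_i,\\ \text{the end of } e_i \text{ in } B,&\beta\in Y_i.\end{cases}
$$

There are two kinds of edges.

1. A *cube edge* has cost 1. It changes one bit of $\beta$ and nothing else.
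2. An *$i$-switch* has cost 0. It joins two vertices that differ only in $e_i$, provided that $\psi_i$ is defined and equal on them.

For each $i\le R$ and each demand $(S,T)$ of $I$, create the demand $(\psi_i^{-1}(S),\psi_i^{-1}(T))$.

**The fractional solution.** Let $x$ be optimal for the relaxation of $I$, and put $Z=\sum_ex_e$ and $\pi=x/Z$. Give every switch capacity 1. Give every cube edge with coordinates $(e_1,\dots,e_R)$ the capacity $yZ\prod_l\pi(e_l)$. The total cost is

$$R2^{R-1}yZ=O(\sqrt R)\cdot\mathrm{LP}(I).$$

To check feasibility, fix $i$ and $(S,T)$. Draw a simple $S$-$T$ path in $G$ that uses each edge $e$ with probability at most $x_e$. Independently draw $e_l$ from $\pi$ for each $l\ne i$. Let $\beta$ be uniform in $X_i$ if the path starts in $A$, and uniform in $Y_i$ otherwise. For each edge $e$ of the path in turn, set $e_i=e$ and perform a random crossing to the other sphere. Consecutive crossings are joined by an $i$-switch.

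The result is a random walk from $\psi_i^{-1}(S)$ to $\psi_i^{-1}(T)$. It uses a given cube edge with probability at most $y\,x_{e_i}\prod_{l\ne i}\pi(e_l)$, which is the capacity of that edge. Every cut separating the demand is crossed by the walk, and therefore has capacity at least 1.

**Integral solutions.** Let $F$ be a feasible forest in the new instance. Traverse each of its components by a closed walk that uses every edge twice. Ignoring switches, these tours project to walks in $Q$ of total length $2c(F)$.

Fix $i$, and consider two consecutive times at which a tour lies in the domain of $\psi_i$. Both ends of an $i$-switch lie in this domain. So if $e_i$ changes between the two times, they are the ends of one $i$-switch, and $\psi_i$ does not change. If $e_i$ stays fixed, then $\psi_i$ either stays fixed or moves to the other end of $e_i$. In the last case the interval is an $i$-crossing, and we add $e_i$ to a set $F_i\subseteq E$.

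All values taken by $\psi_i$ on one component of $F$ are now connected in $F_i$. Hence $F_i$ is feasible for $I$. By Lemma 2.1,

$$R\cdot\mathrm{OPT}(I)\le\sum_{i=1}^R|F_i|=O(c(F)).$$

Comparing this with the fractional cost proves Theorem 2.1. ∎

**2.3 A forest with a cubic logarithmic gap.** Our building block is a constant-degree variant of the random instance of Halperin et al. [9]. We combine copies of it at many scales. This exploits the pairing of $S_i$ with $T_i$, which is also the reason for the bucketing step in [3].

For $h\ge2$, a *gadget* is a complete 4-ary tree of height $h$ in which an edge entering depth $j$ costs $2^{h-j}$. Select the root, and recursively select a uniformly random pair of children of each selected vertex. The selected leaves form a *random group*. Capacities $2^{-j}$ at depth $j$ cost $h2^h$ in total, and support a unit flow from the root to every such group.

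**LEMMA 2.2.** *An edge set $F$ in a gadget connects the root to a random group with probability at most $36\,c(F)/(h^22^h)$.*

*Proof.* We may assume that $F$ is a subtree containing the root, with all its leaves at depth $h$. For $v\in F$, let $p_v$ be the probability that a selected leaf below $v$ lies in $F$, given that $v$ is selected. Put $p_v=0$ outside $F$, and let $\theta(p)=p+p^2/6$.

For an internal vertex $v$, let $m_v=\frac12\sum_up_u$ and $s_v=\sum_{u<u'}p_up_{u'}$, with sums over its four children. Then $p_v=m_v-s_v/6\le m_v$, so

$$\tfrac12\sum_u\theta(p_u)-\theta(p_v)\ge\tfrac1{12}\sum_up_u^2+\tfrac16s_v-\tfrac16m_v^2=\tfrac16m_v^2 .$$

Let $N_j=2^{-j}\sum_v1$ and $\Theta_j=2^{-j}\sum_v\theta(p_v)$, with sums over the vertices of $F$ at depth $j$. By Cauchy–Schwarz and $\theta(p)\le7p/6$,

$$\Theta_{j+1}-\Theta_j\ge\frac{(6\Theta_{j+1}/7)^2}{6N_j}\ge\frac{\Theta_j\Theta_{j+1}}{9N_j}.$$

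Divide by $\Theta_j\Theta_{j+1}$ and sum. Since $c(F)=2^h\sum_{j=1}^hN_j$, we obtain

$$\frac1{p_{\rm root}}\ge\frac1{\Theta_0}\ge\sum_{j=1}^{h-1}\frac1{9N_j}\ge\frac{(h-1)^22^h}{9c(F)}\ge\frac{h^22^h}{36c(F)}.\qquad\blacksquare$$

**LEMMA 2.3.** *For every $h\ge2$, there is an instance on a forest with at most $2^{5h+5}$ unit-cost edges, at most $2^{6h+6}$ demands, and integrality gap $\Omega(h^3)$.*

*Proof.* Take $M=8\cdot4^h$ disjoint trees. Each consists of $2^h$ *left* gadgets and $2^h$ *right* gadgets with a common root. Let $\varepsilon=4/(Mh)$, and give capacity $\varepsilon2^{-j}$ to the edges entering depth $j$. These capacities cost $8\cdot4^h$.

Draw a pair $(S,T)$ as follows. Independently, each tree receives *scale* $j\in\{1,\dots,h\}$ with probability $2^{-j-1}$, and is otherwise unused. In a tree of scale $j$, choose $2^j$ distinct left gadgets uniformly and add a random group of each to $S$. Independently do the same with the right gadgets and $T$.

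A tree of scale $j$ can carry $\varepsilon2^j$ units of $S$-$T$ flow. The total $\varphi$ of these amounts has mean 2 and variance at most $M\varepsilon^22^h\le2^{-h-1}$. By Chebyshev's inequality, $\Pr[\varphi<1]\le2^{-h-1}$.

Fix an edge set $F$ with $c(F)\le h^34^h/144$. Let $c_b$ be its cost in tree $b$, and put $t_b=36c_b/(h^24^h)$. Given scale $j$, Lemma 2.2 shows that $F$ connects the root of $b$ to $S$ with probability at most $2^jt_b$. The same holds independently for $T$. Every $S$-$T$ path passes through a root, so the probability $q_b$ that $F$ connects the pair in tree $b$ satisfies

$$q_b\le\sum_{j=1}^h2^{-j-1}\min\{1,2^jt_b\}^2\le\min\{2t_b,\tfrac12\}.$$

The bound $2t_b$ comes from summing two geometric series, split at $2^jt_b=1$. Since $1-q\ge4^{-q}$ on $[0,\frac12]$, the set $F$ fails to connect the pair with probability at least $2^{-4\sum_bt_b}\ge2^{-h}$. With probability at least $2^{-h-1}$, it fails and also $\varphi\ge1$.

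Let $m_0$ be the number of edges. Draw $2^{h+1}m_0$ independent pairs, and keep those with $\varphi\ge1$ as demands. Our capacities are feasible for them. A fixed $F$ as above connects all of them with probability at most $e^{-m_0}$, and there are at most $2^{m_0}$ edge sets. So for some outcome, $\mathrm{OPT}>h^34^h/144$.

Finally, subdivide all edges into edges of unit cost. Their number is the total cost of the forest, which is at most $2^{5h+5}$. This also bounds $m_0$. ∎

**Proof of Theorem 1.1.** For the first bound, apply Theorem 2.1 to a single edge whose ends form the only demand. Take $R$ to be the largest power of 4 not exceeding $\min\{k,\log n\}$. If this minimum is below 16, the bound is trivial.

For the second bound we may assume that $k$ is large, since $\log^2n\le k$. Apply Theorem 2.1 to the instance of Lemma 2.3 with $h=\lfloor(\log k)/128\rfloor$. Take $R$ to be the largest power of 4 not exceeding $(\log n)/(8h)$. Then $16\le R\le\sqrt k$. The product has at most $2^{8hR}\le n$ vertices and at most $R2^{9h}\le k$ demands. Its gap is

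$$\Omega(h^3\sqrt R)=\Omega(\sqrt{\log n}\,\log^{5/2}k).\qquad\blacksquare$$

## 3 Rounding by Branching Random Walks

This section proves the first bound of Theorem 1.2. It suffices to show how to connect each demand with constant probability.

**THEOREM 3.1.** *Given a feasible fractional solution of cost $Z$, there is a random edge set that connects each demand with probability $\Omega(1)$ and has expected cost $O(\sqrt{\log n}\,\log^{5/2}\min\{n,k\})\cdot Z$.*

**3.1 Preliminaries.** Assume that $G$ is simple and $x\le1$. If $Z=0$, the support of $x$ is a free solution, so assume $Z>0$.

**Unit lengths.** Edges costing more than $2Z$ have total capacity below $1/2$. Delete them and double $x$. Round each cost up to a positive multiple of $\eta=Z/n^2$, and subdivide the edges into pieces of length $\eta$, which we take as the unit. Discard edges of capacity zero and isolated vertices. The graph now has $N=O(n^4)$ vertices, and $W=\sum_ex_e$ satisfies $W\ge1$ and $W\eta\le3Z$. All terminals are original vertices, so solutions map back at no greater cost.

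**Scales.** Put $\ell_0=\max\{1,\lfloor W/k\rfloor\}$ and $\ell_j=2^j\ell_0$. Let $H$ be the least index with $\ell_H\ge32W$. Since $W/\ell_0\le\min\{2k,3n^2\}$, we have $H=O(\log\min\{n,k\})$.

Let $S^+$ denote the set of vertices within distance $\ell_0-1$ of $S$. Demands at distance less than $\ell_0$ are connected by shortest paths. For any other demand $(S,T)$, we only try to connect $S^+$ to $T^+$, and on success we add two shortest paths. All these additions cost at most $2k(\ell_0-1)\le2W$.

**The walk.** Let $d(v)=\sum_{e\ni v}x_e$. Write $\int f=\sum_vd(v)f(v)$ and $\|f\|^2=\int f^2$, so that $\int1=2W$. The *density* of a measure $\mu$ on the vertices is $\mu/d$. Define

$$\Delta f(v)=\frac1{d(v)}\sum_{e=vw}x_e\big(f(v)-f(w)\big),\qquad P_t=e^{-t\Delta}.$$

Then $P_t$ is the transition operator of the continuous-time random walk with conductances $x$. It is self-adjoint and does not increase $\|\cdot\|$. It preserves nonnegativity, constants and integrals. Put $t_0=0$, and for $j\ge1$ put $t_j=\ell_j^2$ and $K_j=P_{t_j-t_{j-1}}$.

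**3.2 The algorithm and its cost.** A *particle of level* $j\ge1$ at $v$ has two children of level $j-1$, placed independently according to $K_j(v,\cdot)$. Particles of level 0 are leaves. We buy a shortest path from each particle to each of its children.

For every vertex $v$ and every $j\in\{1,\dots,H\}$, independently open a Poisson number of level-$j$ *junctions* at $v$, with mean $d(v)/\ell_j$. Each junction starts $2H$ independent particles of level $j$.

To bound the cost, let $L(t)$ be the expected distance between the positions at times $0$ and $t$ of a walk started from the stationary distribution $d/(2W)$.

**LEMMA 3.1.** $\sum_{i=1}^H L(t_i-t_{i-1})/\ell_i\le2\sqrt{H\ln N}$.

*Proof.* Let $p=p^u_t$ be the density at time $t$ of the walk started at $u$. For $t>0$ it is positive on the component of $u$, to which we restrict all sums. Let $\Phi(t)=\mathbb E_u\int p\ln(2Wp)$, where $u$ is stationary. This is an average relative entropy, so $\Phi\ge0$. Also $\Phi(0)\le\ln N$. Since $\partial_tp=-\Delta p$,

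$$-\Phi'(t)=\mathbb E_uJ_u,\qquad\text{where } J_u=\sum_{e=vw}x_e\big(p(v)-p(w)\big)\big(\ln p(v)-\ln p(w)\big).$$

The distance from $u$ changes by at most 1 along an edge, so

$$\frac{d}{dt}\int p\cdot\mathrm{dist}(u,\cdot)\le\sum_{e=vw}x_e|p(v)-p(w)|\le\sqrt{J_u}.$$

The last step is Cauchy–Schwarz, using $(a-b)^2\le(a+b)(a-b)(\ln a-\ln b)$ and $\sum_{e=vw}x_e(p(v)+p(w))=1$. By Jensen's inequality, $L'\le\sqrt{-\Phi'}$. Thus, for $t\le t_i$,

$$L(t)\le\sum_{j=1}^i\ell_j\sqrt{\Phi(t_{j-1})-\Phi(t_j)}.$$

Dividing by $\ell_i$ and summing over $i$ gives at most $2\sum_{j=1}^H\sqrt{\Phi(t_{j-1})-\Phi(t_j)}\le2\sqrt{H\ln N}$. ∎

By stationarity, the junctions of any one level $j\ge i$ produce, in expectation, $2Hd(v)/\ell_i$ particles of level $i$ at $v$. The expected cost of all paths from particles to their children is therefore at most

$$8H^2W\sum_{i=1}^H\frac{L(t_i-t_{i-1})}{\ell_i}=O\big(H^{5/2}\sqrt{\log n}\big)\cdot W. \tag{1}$$

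**3.3 Connecting a demand.** Fix a demand $(S,T)$ at distance at least $\ell_0$. Fix a unit $S$-$T$ flow within the capacities, decomposed into simple paths $\gamma$ with weights $w_\gamma$. We let mass diffuse from both ends of this flow, and remove it where the two densities are both large. We then show that the places of removal are good junctions.

**LEMMA 3.2.** *Suppose that a measure of density $f$ can be transported to one of density $g$ by sending a total of $\phi_e\le x_e$ across each edge $e$. Then $\|P_t(f-g)\|^2\le\frac1t\sum_e\phi_e$.*

*Proof.* For any function $\xi$, put $\zeta=P_t\xi$. Then

$$\int\xi\,P_t(f-g)=\int\zeta\,(f-g)\le\sum_{e=vw}\phi_e|\zeta(v)-\zeta(w)|\le\Big(\sum_e\frac{\phi_e^2}{x_e}\Big)^{1/2}\Big(\int\zeta\Delta\zeta\Big)^{1/2}.$$

Now $\phi_e^2/x_e\le\phi_e$. Also $\int\zeta\Delta\zeta\le\|\xi\|^2/t$, since $\lambda e^{-2t\lambda}\le1/t$ for $\lambda\ge0$. Take $\xi=P_t(f-g)$. ∎

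**Step 1: sorting the paths.** The *class* of a path is the least $j\ge1$ such that its length is at most $\ell_j$. A path of class $j$ has length at least $\ell_{j-1}$. Let $m_j$ be the total weight of class $j$.

Spread the weight of each class-$j$ path uniformly over its first $\ell_0$ vertices, and let $A_j$ be the resulting density. Define $B_j$ in the same way from the last $\ell_0$ vertices. These densities are supported on $S^+$ and $T^+$, respectively. Write $A_{>j}=\sum_{i>j}A_i$. We claim that

$$\ell_0\|A_{>0}\|^2\le1,\qquad \ell_j\|P_{t_j}A_j\|^2\le5m_j,\qquad \ell_j\|P_{t_j}A_{>j}\|^2\le5\qquad(j\ge1). \tag{2}$$

The paths through $v$ have total weight at most $d(v)$. So spreading paths of total weight $m$ over their first $\ell$ vertices gives a density bounded by $1/\ell$, with squared norm at most $m/\ell$. This proves the first inequality.

For the other two, compare with the density obtained from the first $\ell_{j-1}$ vertices of the same paths. The mass moves a distance of at most $\ell_{j-1}$ along the paths. By Lemma 3.2, the norm in question is at most

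$$\sqrt{m/\ell_{j-1}}+\sqrt{m\ell_{j-1}/\ell_j^2}\le\sqrt{5m/\ell_j},$$

where $m\le1$ is the weight of the paths involved. This proves (2).

Next let $D_j=P_{t_j}\sum_{i\le j}(A_i-B_i)$, with $D_0=0$. Transporting $A_i$ to $B_i$ along the paths, Lemma 3.2 gives $\ell_j\|D_j\|^2\le\sum_{i\le j}m_i2^{i-j}$. Consequently,

$$\ell_H\|D_H\|^2\le1,\qquad\sum_j\ell_j\|D_j\|^2\le2. \tag{3}$$

**Step 2: matching the two ends.** Put $f_0=g_0=0$. For $j=1,\dots,H$, define

$$\hat f_j=K_jf_{j-1}+P_{t_j}A_j,\qquad \hat g_j=K_jg_{j-1}+P_{t_j}B_j,$$

$$\rho_j=\max\big\{0,\ \min\{\hat f_j,\hat g_j\}-1/\ell_j\big\},\qquad f_j=\hat f_j-\rho_j,\qquad g_j=\hat g_j-\rho_j .$$

All these functions are nonnegative and have integral at most 1. From now on, sums over $j$ run from 1 to $H$.

**LEMMA 3.3.** *We have $\sum_j\int\rho_j\ge\frac12$, $\ \sum_j\ell_j\|\rho_j\|^2=O(1)$, and $\sum_j\ell_j\|\hat f_j\|^2=O(H)$.*

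*Proof.* By induction, $f_j-g_j=D_j$. Since $\min\{f_j,g_j\}\le1/\ell_j$, it follows that

$$f_j\le1/\ell_j+|D_j|. \tag{4}$$

Paths of class above $H$ have total weight at most $W/\ell_H\le1/32$. By (3) and (4), $\int f_H\le2W/\ell_H+\sqrt{2W/\ell_H}\le5/16$. Therefore $\sum_j\int\rho_j=\sum_jm_j-\int f_H$ lies in $[\frac12,1]$.

By (4), $\hat f_j\le2/\ell_j+z_j$, where $z_j=K_j|D_{j-1}|+P_{t_j}A_j$. By (2) and (3), $\sum_j\ell_j\|z_j\|^2=O(1)$. Every function $q$ with $0\le q\le\hat f_j$ satisfies

$$\ell_jq^2\le4q+4\ell_jz_j^2,$$

because at each vertex either $q\le4/\ell_j$ or $q\le2z_j$. Apply this with $q=\rho_j$ and with $q=\hat f_j$, then integrate and sum over $j$. ∎

**Step 3: hitting probabilities.** Let $a_j(v)$ be the probability that a level-$j$ particle at $v$ has a descendant leaf in $S^+$. Define $b_j(v)$ in the same way for $T^+$. We use the convention $0/0=0$.

**LEMMA 3.4.** *For an absolute constant $C$, we have $\sum_j\int\rho_j/a_j+\sum_j\int\rho_j/b_j\le CH$.*

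*Proof.* By symmetry it suffices to bound the first sum. The function $a_0$ is the indicator of $S^+$. With $\bar a_j=K_ja_{j-1}$, we have $a_j=\bar a_j(2-\bar a_j)$. So wherever $\bar a_j>0$,

$$\frac1{a_j}\le\frac1{2\bar a_j}+\frac12 .$$

Put $u_j=f_j+P_{t_j}A_{>j}$ and $\hat u_j=K_ju_{j-1}$. Then $\hat u_j=\hat f_j+P_{t_j}A_{>j}=u_j+\rho_j$. Since $u_0$ is supported on $S^+$, induction shows that $\hat u_j$ vanishes wherever $a_j$ does.

Let $\mathcal E_j=\ell_j\int u_j^2/a_j$. By (2), $\mathcal E_0\le1$. Cauchy–Schwarz gives $\hat u_j^2/\bar a_j\le K_j(u_{j-1}^2/a_{j-1})$ pointwise, and therefore

$$\ell_j\int\frac{\hat u_j^2}{a_j}\le\mathcal E_{j-1}+\ell_{j-1}\|\hat u_j\|^2 .$$

Wherever $\rho_j>0$ we have $\hat u_j\ge1/\ell_j$. Hence $\hat u_j^2-u_j^2\ge\rho_j\hat u_j\ge\rho_j/\ell_j$, and

$$\int\frac{\rho_j}{a_j}\le\mathcal E_{j-1}-\mathcal E_j+\ell_{j-1}\|\hat u_j\|^2 .$$

Sum over $j$. The differences telescope to at most 1. The remaining terms total $O(H)$, by (2) and Lemma 3.3. ∎

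**Completing the analysis.** Let $U_j$ be the set of vertices at which both $a_j$ and $b_j$ are at least $1/(4CH)$. By Lemma 3.4, the integrals of $\rho_j$ outside $U_j$ sum to at most $1/4$. By Lemma 3.3 and Cauchy–Schwarz,

$$\frac1{16}\le\Big(\sum_j\int_{U_j}\rho_j\Big)^2\le\Big(\sum_j\sum_{v\in U_j}\frac{d(v)}{\ell_j}\Big)\Big(\sum_j\ell_j\|\rho_j\|^2\Big).$$

The last factor is $O(1)$, so the first factor is $\Omega(1)$. The first factor is the mean of a Poisson variable: the total number, over all $j$, of level-$j$ junctions in $U_j$. Such a junction therefore exists with probability $\Omega(1)$.

Given one, its first $H$ particles reach $S^+$ and its other $H$ particles reach $T^+$ with probability at least $(1-e^{-1/(4C)})^2$. Together with (1), this proves Theorem 3.1. ∎

The union of $O(\log k)$ independent samples connects all demands with probability at least $3/4$. With probability at least $3/4$, the samples cost at most four times their expected total cost. The first bound of Theorem 1.2 follows.

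## 4 An $O(\sqrt k\log k)$ Bound for Graphs of Any Size

We now prove the second bound of Theorem 1.2. We add the $k$ flows with random signs, so that most of their cost cancels, and extract a walk that alternates between $S_i$ and $T_i$ for many $i$. Belgi and Nutov [2] also alternate between the two sides of a demand and pair successive visits, in an algorithm analyzed against the integral optimum.

**LEMMA 4.1.** *If $k\ge1$ demands have a fractional solution of cost $Z$, then for some $q\ge1$ there is a walk of cost $O(qZ\log(2k)/\sqrt k)$ that connects at least $q$ of them.*

*Proof.* Let $\phi_i$ be a unit $S_i$-$T_i$ flow, viewed as a signed function on oriented edges, with $|\phi_i(e)|\le x_e$. Let $\sigma_i(v)$ be the amount it emits at $v\in S_i$, and $\nu_i(v)$ the amount it absorbs at $v\in T_i$. Both are zero elsewhere.

**A circulation.** Take one copy of $G$ for each $\epsilon\in\{\pm1\}^k$, and place the net flow $2^{-k}\sum_i\epsilon_i\phi_i$ on it. Whenever $\epsilon_i=+1$ and $\epsilon'$ is obtained by reversing this sign, add the following zero-cost arcs for each $v$, called *flips of type $i$*:

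1. an arc $(v,\epsilon)\to(v,\epsilon')$ carrying $2^{-k}\nu_i(v)$;
2. an arc $(v,\epsilon')\to(v,\epsilon)$ carrying $2^{-k}\sigma_i(v)$.

Flow is conserved at every vertex. The flips carry total flow $k$, and the cost of the circulation is

$$\sum_ec(e)\,\mathbb E_\epsilon\Big|\sum_i\epsilon_i\phi_i(e)\Big|\le\sum_ec(e)\Big(\sum_i\phi_i(e)^2\Big)^{1/2}\le\sqrt k\,Z.$$

Hence some cycle in a decomposition of the circulation has $s\ge1$ flips and costs at most $sZ/\sqrt k$. Along this cycle, the flips of type $i$ occur alternately in $T_i$ and $S_i$. So any subwalk containing two consecutive flips of type $i$ projects to a walk in $G$ that connects demand $i$.

**Choosing a subwalk.** Repeat the cycle periodically and number its flips by the integers. The *delay* of a flip is the difference between its number and that of the next flip of the same type. Over one period, the delays of each type present sum to $s$. The average delay is thus at most $k$, and at least half of the flips have delay at most $2k$. With $\Lambda=\lfloor\log(2k)\rfloor+1$, there is a power of two $\tau$ such that at least a $1/(2\Lambda)$ fraction of the flips have delay in $[\tau,2\tau)$.

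Choose a flip $p$ uniformly from one period. Let $q$ count the flips among $p,\dots,p+\tau-1$ whose delay lies in this range. Their types are distinct, and the subwalk from flip $p$ to flip $p+3\tau$ connects all the corresponding demands. We have $\mathbb Eq\ge\tau/(2\Lambda)$, while the expected cost of the subwalk is at most $3\tau Z/\sqrt k$. Some choice of $p$ therefore has $q\ge1$ and cost at most $6\Lambda qZ/\sqrt k$. ∎

Apply the lemma repeatedly to the unconnected demands, for which $x$ remains feasible. The total cost is

$$O(Z\log k)\sum_{j=1}^kj^{-1/2}=O(\sqrt k\log k)\cdot Z.$$

This completes the proof of Theorem 1.2. ∎

## 5 The Integrality Gap of Set Connector

**THEOREM 5.1.** *For set connector instances with $n$ vertices and $K\ge2$ parts in total, the cut relaxation has integrality gap $O(\sqrt{\log n}\,\log^{5/2}(\min\{n,K\})\log K)$. With $m$ divisions, this is $O(\log^3n\log(mn))$.*

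*Proof.* We use the reduction of Chekuri et al. [3]. For each part of a division with at least two parts, create a demand between that part and the union of the others. A feasible fractional solution $x$ for set connector is feasible for these at most $K$ demands. Buy one sample from Theorem 3.1. Within each division, merge the parts that the sample connects. Merging only removes cut constraints, so $x$ remains feasible and we may repeat.

Let $\Psi$ be the sum, over all divisions, of the number of parts minus one. There are at least $\Psi$ demands, counted with multiplicity. In one round, $\Psi$ drops by at least half the number of demands connected, so its expectation shrinks by a constant factor. After $O(\log K)$ rounds, $\Psi=0$ with probability at least $3/4$, and then the edges bought are feasible. Markov's inequality bounds their cost. The last assertion follows from $K\le mn$. ∎

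## 6 Conclusions

A bound of the form $\Gamma(n,k)=O(\log^an\log^bk)$ holds for some constant $b$ if and only if $a\ge1/2$. For $a=1/2$, we have not determined the best exponent $b$: it lies between $5/2$ and $7/2$. In particular, $\Gamma(n,n)$ lies between $\Omega(\log^3n)$ and $O(\log^4n)$.

For graphs of unrestricted size, it remains open whether the logarithm in $O(\sqrt k\log k)$ is needed. Our proof loses it only when choosing a single range of delays in Lemma 4.1.

## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. A general approach to online network optimization problems. *ACM Transactions on Algorithms*, 2(4):640–660, 2006.

[2] A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[3] C. Chekuri, G. Even, A. Gupta, and D. Segev. Set connectivity problems in undirected graphs and the directed Steiner network problem. In *Proceedings of SODA*, 2008. Journal version in *ACM Transactions on Algorithms*, 7(2), 2011.

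[4] A. Erschler and A. Karlsson. Homomorphisms to $\mathbb R$ constructed from random walks. *Annales de l'Institut Fourier*, 60(6):2095–2113, 2010.

[5] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3):485–497, 2004.

[6] T. Fukunaga and H. Nagamochi. The set connector problem in graphs. In *Proceedings of IPCO*, pages 484–498, 2007.

[7] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1):66–84, 2000.

[8] M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.

[9] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM Journal on Computing*, 36(5):1494–1511, 2007.

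[10] R. Lyons. Random walks, capacity and percolation on trees. *Annals of Probability*, 20(4):2043–2088, 1992.

[11] M. Saks, A. Samorodnitsky, and L. Zosin. A lower bound on the integrality gap for minimum multicut in directed networks. *Combinatorica*, 24(3):525–530, 2004.
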